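# A Short Proof of the Two-Sided Residual Bounds for Anderson Acceleration with Window Size One

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Anderson acceleration with window size one, AA(1), applied to a linear iteration $x_{k+1}=Mx_k+b$, De Sterck, He and Krzysik bounded $\|r_{k+1}\|/\|r_k\|$ from above and below. Their bounds are the extreme singular values of $M$, multiplied by a factor that depends on the angle between the residuals $r_k$ and $r_{k-1}$ and on the ratio of their norms. We give a self-contained proof in which this factor is read off from the equation of the line through the two residuals. The acceleration coefficient is never computed. The argument also shows that the bounds are sharp for general pairs of iterates, and it extends to larger windows.

**Key words.** Anderson acceleration, fixed-point method, residual bounds

## 1. Introduction

We study Anderson acceleration [1] of a fixed-point iteration $x_{k+1}=q(x_k)$ in $\mathbb R^n$. Write $r(x)=x-q(x)$, $r_k=r(x_k)$ and $m_k=\min(k,m)$. The method with window size $m$, denoted AA($m$), is

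$$
x_{k+1}=q(x_k)+\sum_{i=1}^{m_k}\beta_i^{(k)}\big(q(x_k)-q(x_{k-i})\big),\qquad k=0,1,2,\ldots, \tag{1.1}
$$

where the coefficients $\beta_i^{(k)}$ minimize the 2-norm of the *mixed residual*

$$
h_k=r_k+\sum_{i=1}^{m_k}\beta_i^{(k)}(r_k-r_{k-i}). \tag{1.2}
$$

If there are several minimizers, any one may be taken. Throughout, $\|\cdot\|$ is the 2-norm and

$$
q(x)=Mx+b,\qquad M\in\mathbb R^{n\times n}. \tag{1.3}
$$

Unless stated otherwise, $M$ is arbitrary. Its extreme singular values are denoted by $\sigma_{\min}(M)$ and $\sigma_{\max}(M)$.

Our aim is to simplify the proof of the main theorem of De Sterck, He and Krzysik [2, Thm. 3.7], which is restated below as Theorem 3.1.

### 1.1. Earlier work on AA($m$) convergence

Toth and Kelley [6] showed that $\|r_{k+1}\|\le\|M\|\,\|r_k\|$ for linear contractions. Evans, Pollock, Rebholz and Xiao [3] refined this estimate, to first order in the nonlinear case, by the gain $\theta_k=\|h_k\|/\|r_k\|$. For $m=1$ they identified $\theta_k$ as the sine of the angle between $r_k$ and $r_k-r_{k-1}$ [3, Sec. 3.3]. The theorem in [2] adds a lower bound in the linear case, and expresses both bounds through the angle and the norm ratio of $r_k$ and $r_{k-1}$ themselves.

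Asymptotic convergence factors were later bounded by Garner, Lerman and Zhang [4] for symmetric contractions, and by Lerman and Zhang [5] for general linear contractions. Both papers describe a step of AA($m$) as taking the point of smallest norm in the affine hull of the stored residuals and multiplying it by $M$; see [4, Sec. 3.2] and [5, Sec. 2]. We use this known description and prove it in Section 2.

### 1.2. Proofs of the AA(1) bounds

The proof in [2] substitutes the explicit minimizing coefficient into the residual recurrence. It rewrites the result using the skew-symmetric matrix $S=r_{k-1}r_k^T-r_kr_{k-1}^T$, expands $S^2$ to show that $r_k-r_{k-1}$ is an eigenvector, and converts the eigenvalue to trigonometric form.

A shorter proof can be assembled from the literature, although we have not seen it written out. Starting from the description in [4, 5], one solves the least-squares problem as in [3] to express $\theta_k$ as the sine of an auxiliary angle. The law of sines then eliminates this angle, and the law of cosines eliminates the length $\|r_k-r_{k-1}\|$.

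We replace all of these computations by one observation: in suitable coordinates, the line through $r_k$ and $r_{k-1}$ has equation (3.5), and the required factor is its distance from the origin. No minimizer, auxiliary angle or side length has to be found, and parallel residuals need no separate treatment. The formula for the distance to a line is of course classical. Our contribution is only this shorter route to the theorem of [2].

Section 2 derives the residual update. Section 3 proves the bounds and gives two consequences of the proof, and Section 4 concludes.

## 2. The AA($m$) residual update

The following identity is well known; see, e.g., [2, 4, 5, 6]. The averaged iterate in its proof is also standard, and underlies the comparison with GMRES in [7].

**Proposition 2.1.** *The residuals of AA($m$) iteration (1.1) applied to (1.3) satisfy $r_{k+1}=Mh_k$ for all $k\ge0$.*

*Proof.* Let $\bar x=x_k+\sum_i\beta_i^{(k)}(x_k-x_{k-i})$. Since $q$ and $r$ are affine, $q(\bar x)=x_{k+1}$ and $r(\bar x)=h_k$. Hence

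$$
r_{k+1}=q(\bar x)-q(q(\bar x))=M\big(\bar x-q(\bar x)\big)=Mh_k. \qquad\square
$$

*Remark 2.2.* The Krylov property and the memory effect of [2, Props. 2.2 and 2.3] are not needed below, but they follow directly. Set $p_0=1$ and

$$
p_{k+1}(\lambda)=\lambda\Big(p_k(\lambda)+\sum_{i=1}^{m_k}\beta_i^{(k)}\big(p_k(\lambda)-p_{k-i}(\lambda)\big)\Big).
$$

Induction and Proposition 2.1 give $r_k=p_k(M)r_0$, with $\deg p_k\le k$ and $p_k(1)=1$. Every polynomial on the right has index at least $k-m$, so the same induction shows that $\lambda^{\lceil k/(m+1)\rceil}$ divides $p_k$.

## 3. Residual bounds for AA(1)

### 3.1. The bounds and their proof

For $\phi\in[0,\pi]$ and $y>0$ with $(\phi,y)\ne(0,1)$, define

$$
\mathcal B(\phi,y)=\frac{\sin^2\phi}{y^2-2y\cos\phi+1}=\frac{\sin^2\phi}{\sin^2\phi+(y-\cos\phi)^2}. \tag{3.1}
$$

The second form shows that the denominator vanishes only at the excluded point, and that $0\le\mathcal B\le1$.

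**Theorem 3.1** (De Sterck, He and Krzysik [2]). *Apply iteration (1.1) with $m=1$ to (1.3). Let $k\ge1$, and suppose that $r_k$ and $r_{k-1}$ are nonzero. Let $\phi_k\in[0,\pi]$ be the angle between them, and let $y_k=\|r_k\|/\|r_{k-1}\|$. If $r_k\ne r_{k-1}$, then*

$$
\sqrt{\mathcal B(\phi_k,y_k)}\;\sigma_{\min}(M)\le\frac{\|r_{k+1}\|}{\|r_k\|}\le\sqrt{\mathcal B(\phi_k,y_k)}\;\sigma_{\max}(M). \tag{3.2}
$$

*If $r_k=r_{k-1}$, then*

$$
\sigma_{\min}(M)\le\frac{\|r_{k+1}\|}{\|r_k\|}\le\sigma_{\max}(M). \tag{3.3}
$$

*Proof.* By Proposition 2.1,

$$
\sigma_{\min}(M)\|h_k\|\le\|r_{k+1}\|\le\sigma_{\max}(M)\|h_k\|. \tag{3.4}
$$

If $r_k=r_{k-1}$, then $h_k=r_k$, which gives (3.3).

Otherwise $\|h_k\|$ is, by definition, the distance from the origin to the line through $r_k$ and $r_{k-1}$. Work in a plane containing $0$, $r_k$ and $r_{k-1}$ (if $n=1$, regard $\mathbb R$ as an axis of $\mathbb R^2$). Take $\|r_k\|$ as the unit of length, and choose Cartesian coordinates $(\xi,\eta)$ in which

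$$
r_k=(1,0),\qquad r_{k-1}=\frac1{y_k}(\cos\phi_k,\ \sin\phi_k).
$$

Both points satisfy

$$
\xi\sin\phi_k+\eta\,(y_k-\cos\phi_k)=\sin\phi_k. \tag{3.5}
$$

The coefficients on the left are not both zero, since $(\phi_k,y_k)\ne(0,1)$, so (3.5) is the equation of the line. A line $w^Tz=c$ lies at distance $|c|/\|w\|$ from the origin, by the Cauchy–Schwarz inequality with equality at $z=cw/\|w\|^2$. Therefore

$$
\frac{\|h_k\|}{\|r_k\|}=\frac{\sin\phi_k}{\sqrt{\sin^2\phi_k+(y_k-\cos\phi_k)^2}}=\sqrt{\mathcal B(\phi_k,y_k)}, \tag{3.6}
$$

and (3.4) becomes (3.2). $\square$

This is the full statement of [2, Thm. 3.7], where nonzero residuals are implicit in the definitions of $y_k$ and $\phi_k$. That paper takes $k>1$ and $I-M$ nonsingular, and neither restriction is needed here.

The special cases discussed in [2] can be seen in (3.5). When $y_k=\cos\phi_k$, the line is $\xi=1$, so $h_k=r_k$ and AA(1) takes a plain fixed-point step. When $\sin\phi_k=0$ and $r_k\neq r_{k-1}$, the line passes through the origin, so $r_{k+1}=0$. If $\sigma_{\min}(M)=\sigma_{\max}(M)$, the bounds are equalities, which is [2, Cor. 3.8].

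*Example 1.* Take $M=\operatorname{diag}(3/2,1/2)$ and $r_0=(1,1)^T$, as in [2, Example 1]. Then $r_1=(3/2,1/2)^T$, so $y_1=\sqrt5/2$, $\cos\phi_1=2/\sqrt5$ and $\sin\phi_1=1/\sqrt5$. Line (3.5) is $2\xi+\eta=2$, at distance $2/\sqrt5$ from the origin. Thus $1/\sqrt5\le\|r_2\|/\|r_1\|\le3/\sqrt5$. Here $h_1=r_0$ and $r_2=r_1$, so the true ratio is $1$.

### 3.2. Sharpness and larger window sizes

The proof above does not use how $x_k$ and $x_{k-1}$ were generated. It therefore also applies when AA(1) is started from an arbitrary pair $\{x_0,x_1\}$. In that setting (3.2) cannot be improved.

**Proposition 3.2.** *Let $n\ge2$, let $I-M$ be nonsingular, and fix $(\phi,y)$ in the domain of $\mathcal B$. As $\{x_0,x_1\}$ ranges over the pairs with $(\phi_1,y_1)=(\phi,y)$, the AA(1) ratio $\|r_2\|/\|r_1\|$ takes every value allowed by (3.2).*

*Proof.* Since $I-M$ is nonsingular, any two vectors occur as $r_0$ and $r_1$. Choose them with the given angle and norm ratio, and with $\|r_1\|=1$. Applying an orthogonal matrix $Q$ to both preserves these data and replaces $h_1$ by $Qh_1$. By (3.6), $h_1$ can thus be any point of the sphere of radius $\sqrt{\mathcal B(\phi,y)}$. This sphere is connected, and on it the continuous function $h\mapsto\|Mh\|$ attains both bounds in (3.2). $\square$

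Proposition 3.2 makes no claim about sharpness under the additional constraint $x_1=q(x_0)$.

For larger windows, it suffices to project out the older residual differences.

**Proposition 3.3.** *Apply AA($m$) iteration (1.1), $m\geq1$, to (1.3), and let $k\ge1$. Let $P$ be the orthogonal projector onto the orthogonal complement of $\operatorname{span}\{r_{k-1}-r_{k-i}:2\le i\le m_k\}$. Suppose that $Pr_k$ and $Pr_{k-1}$ are nonzero and distinct. Let $\phi$ be the angle between them, and let $y=\|Pr_k\|/\|Pr_{k-1}\|$. Then*

$$
\sqrt{\mathcal B(\phi,y)}\;\sigma_{\min}(M)\le\frac{\|r_{k+1}\|}{\|Pr_k\|}\le\sqrt{\mathcal B(\phi,y)}\;\sigma_{\max}(M).
$$

*Proof.* With $t=\sum_i\beta_i^{(k)}$, the right-hand side of (1.2) is

$$
r_k+t(r_k-r_{k-1})+\sum_{i=2}^{m_k}\beta_i^{(k)}(r_{k-1}-r_{k-i}),
$$

where $t,\beta_2^{(k)},\ldots,\beta_{m_k}^{(k)}$ vary independently. Minimizing first with $t$ fixed gives $\|h_k\|=\min_t\|Pr_k+t(Pr_k-Pr_{k-1})\|$. The derivation of (3.6), applied to $Pr_k$ and $Pr_{k-1}$, shows that this equals $\|Pr_k\|\sqrt{\mathcal B(\phi,y)}$. The result follows from (3.4), which holds for every $m$. $\square$

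## 4. Conclusion

The AA(1) residual bounds of [2] follow from the identity $r_{k+1}=Mh_k$ and the equation of one line. The factor $\sqrt{\mathcal B(\phi_k,y_k)}$ is the distance of that line from the origin in units of $\|r_k\|$, and it coincides with the gain of [3]. The gap between the two bounds comes only from the direction of $h_k$, which $\phi_k$ and $y_k$ do not determine. These are one-step statements. Asymptotic convergence factors require relating several consecutive steps, for which we refer to [4, 5].
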